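# One-Sided Filters for Harmonic Oscillations across the Rayleigh Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study causal filters of length $N$ that reproduce sums of $s$ complex sinusoids. Such filters are the oracles of the adaptive denoising method of [OHJN21]. It is shown there that a squared $\ell_2$-norm of at most $\frac{\nu+1}{\nu-1}\cdot\frac sN$ is attainable when the frequencies are at least $2\pi\nu/N$ apart and $\nu>1$. We determine the best bound $R(s,\nu)/N$ valid for all $N$, up to absolute constants, for every $s$ and every $\nu>0$. We also find its leading constant as $s\to\infty$ in three regimes. For $\nu>1$ the factor $\frac{\nu+1}{\nu-1}$ can be replaced with $\nu\log\frac{\nu}{\nu-1}$, which is best possible for each integer $\nu\ge2$. At the Rayleigh limit, $R(s,1)\sim s\log s$. For fixed $\nu<1$, $R(s,\nu)\sim\frac{\pi\nu}{2}\cot\big(\frac{\pi\nu}{2}\big)s^2$. The logarithmic lower bounds come from frequency lattices with periodic dislocations, and all lower bounds are approached as $N\to\infty$. For prediction at arbitrary horizons, in contrast, the pole at $\nu=1$ is unavoidable up to a logarithmic factor.

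## 1 Introduction

Consider a harmonic oscillation with frequency set $\Omega=\{\omega_1,\dots,\omega_s\}$,
$$x_t=\sum_{j=1}^s c_je^{i\omega_jt},\qquad t\in\mathbb Z, \tag{1}$$
and let $\mathcal S_\Omega$ be the space of all such signals. The task is to estimate the current value $x_0$ from the $N=m+1$ latest samples
$$y_\tau=x_\tau+\sigma\zeta_\tau,\qquad -m\le\tau\le0,$$
where the real and imaginary parts of the $\zeta_\tau$ are independent standard Gaussians.

A one-sided filter $\phi=(\phi_0,\dots,\phi_m)$ *reproduces* $\mathcal S_\Omega$ if $\phi*x=x$ on $\mathcal S_\Omega$. The estimate $[\phi*y]_0$ then has mean squared error $2\sigma^2\|\phi\|_2^2$. When $\Omega$ is unknown, these filters are the oracles that the adaptive estimators of [OHJN21] imitate, and the resulting risk bounds grow polynomially with $\rho=\sqrt N\|\phi\|_2$. We look for the smallest value of $\rho$ that can be guaranteed.

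**Definition 1.1.** Let $0<\nu\le N$. The set $\Omega$ is *$\nu$-separated at length $N$* if its points are at wrap-around distance at least $2\pi\nu/N$ from each other. Let $K_N(\Omega)$ be the least value of $\|\phi\|_2^2$ over one-sided filters of length $N$ reproducing $\mathcal S_\Omega$, and put
$$R(s,\nu)=\sup\big\{NK_N(\Omega):\ N\ge\nu,\ |\Omega|\le s,\ \Omega\text{ is $\nu$-separated at length }N\big\}.$$

Two-sided filters achieve $\rho^2\le2s$ for any frequencies [OHJN21, Proposition 3.3]. For one-sided filters of sufficient length, the bound $\rho^2=O(s^3\log(s+1))$ of [JN15] was improved to $O(s^2\log(ms+1))$ in [OHJN21, Proposition 3.5]. Without separation, quadratic growth cannot be avoided [Ost24]. The continuous-time bound $O(s^2)$ is due to Kós [Kós08], with a better constant by Denisov, see [Erd17].

Separation restores linear growth. Using Moitra's bound on the condition number of Vandermonde matrices [Moi15], it is proved in [OHJN21, Proposition 3.6] that
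$$R(s,\nu)\le\frac{\nu+1}{\nu-1}\,s,\qquad\nu>1. \tag{2}$$
This bound has a pole at the Rayleigh limit $\nu=1$. Yet the tightest packing at that limit is a run of consecutive DFT frequencies, which are orthogonal and give $\rho^2=s$. So these results place $R(s,1)$ only somewhere between $s$ and about $s^2$, and they raise the following question:

*How does the cost of causal filtering depend on the separation, and what happens at the Rayleigh limit?*

**Contributions.** We prove that, with absolute constants,
$$R(s,\nu)\asymp\begin{cases}s\Big(1+\log\min\big\{s,\tfrac{\nu}{\nu-1}\big\}\Big),&\nu\ge1,\\[4pt] s(1+\log s)+(1-\nu)s^2,&0<\nu\le1.\end{cases} \tag{3}$$
Thus the pole in (2) can be reduced to a logarithm and no further. We obtain the exact leading constant as $s\to\infty$ for every integer $\nu\ge2$, for $\nu=1$, and for every fixed $\nu<1$. The upper bounds hold for all $N$. The lower bounds come from explicit frequency sets as $N\to\infty$.

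The proofs use several known ideas.

- Comparing a finite window with an exponential weight follows [Erd17] and [Zha26]. The first-moment argument in Lemma A.3 is related to [Zha26, Lemma 3.3] and to Bernstein's inequality in model spaces [Dya91].
- The majorants in Section A.2 are those of Beurling and of Graham and Vaaler [GV81]; see also [CL13]. We exploit the monotonicity of their error in the decay parameter.
- Section A.5 combines the divisible sandpile iteration [LP09] with a concentration comparison in the spirit of [VV14].
- Our periodization resembles Cohen's device for the large sieve [Mon78]. The logarithm it produces is the one found in Christoffel functions at a jump of the weight [FMS11].
- For equispaced frequencies, the constant below the limit agrees with Widom's asymptotics on an arc [Wid71]. The new part is that no other separated set is asymptotically worse.

**Organization of further sections.** Section 2 states the results. Section 3 presents a weighted energy inequality and the frequency sets for which the resulting bound is sharp. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

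### 1.1 Notation

The letters $c,C$ denote positive absolute constants, and $C_\nu$ depends only on $\nu$. We read $\nu/(\nu-1)$ as $+\infty$ at $\nu=1$. We write $\hat f(\xi)=\int f(t)e^{-2\pi i\xi t}dt$ and
$$E_n(x)=\sum_{t=0}^{n-1}|x_t|^2,\qquad D=N/\nu,\qquad p(z)=\prod_{\omega\in\Omega}(1-e^{i\omega}z).$$

## 2 Main results

**Preliminaries.** By duality, $K_N(\Omega)$ is the least constant $K$ such that $|x_{N-1}|^2\le KE_N(x)$ on $\mathcal S_\Omega$. The map $x_t\mapsto\overline{x_{N-1-t}}$ preserves $\mathcal S_\Omega$, so it is also the least constant in
$$|x_0|^2\le K_N(\Omega)\,E_N(x),\qquad x\in\mathcal S_\Omega. \tag{4}$$
In particular $1/N\le K_N(\Omega)\le1$. For $s$ frequencies on the grid $2\pi\mathbb Z/N$ one has $K_N=s/N$, whence $R(s,\nu)\ge s$. The function $R$ is nondecreasing in $s$ and nonincreasing in $\nu$.

### 2.1 Filtering

We start above the Rayleigh limit.

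**Theorem 2.1.** *Let $\nu>1$, and let $\Omega$ consist of $s$ frequencies, $\nu$-separated at length $N$. Then*
$$K_N(\Omega)\le1-\Big(1-\frac1\nu\Big)^{\nu s/N}\le\frac sN\cdot\nu\log\frac{\nu}{\nu-1}. \tag{5}$$
*For every integer $\nu\ge2$,*
$$\lim_{s\to\infty}\frac{R(s,\nu)}{s}=\nu\log\frac{\nu}{\nu-1}.$$

For example, at $\nu=2$ the constant $3$ in (2) becomes $2\log2$, and no smaller constant works. The next result shows that the logarithm has the right coefficient as $\nu\downarrow1$, and that it saturates at $\log s$.

**Theorem 2.2.** *Let $\nu\ge1$, $s\ge1$ and $L=\min\{s,\nu/(\nu-1)\}$. Then*
$$\Big|\frac{R(s,\nu)}s-\log L\Big|\le5\log(1+\log L)+C .$$
*In particular, $R(s,1)\sim s\log s$ as $s\to\infty$.*

Below the limit, put $\kappa(\nu)=\frac{\pi\nu}2\cot\frac{\pi\nu}2$.

**Theorem 2.3.** *For all $s\ge1$ and $0<\nu\le1$,*
$$c\le\frac{R(s,\nu)}{s(1+\log s)+(1-\nu)s^2}\le C. \tag{6}$$
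*For every $0<\nu<1$,*
$$\big|R(s,\nu)-\kappa(\nu)s^2\big|\le C_\nu s^{5/3}. \tag{7}$$

Together with $R\ge s$, Theorems 2.2 and 2.3 give (3).

**Discussion of the results.** Least squares is minimax in a Gaussian linear model, so
$$\inf_{\hat x_0}\sup_{x\in\mathcal S_\Omega}\mathbb E|\hat x_0-x_0|^2=2\sigma^2K_N(\Omega).$$
Our lower bounds therefore apply to every causal estimator, including nonlinear ones that know the frequencies. Nor does it help to let an exactly reproducing filter depend on the signal. If all amplitudes in (1) are nonzero, a filter that reproduces $x$ at $s$ consecutive times reproduces all of $\mathcal S_\Omega$.

In the other direction, $\nu$-separated oscillations are predictable in the sense of [OHJN21, Definition 2.1] with $h=0$, $\theta=0$ and $\rho^2=R(s,\nu)$. By (6), the value $\rho^2=O(s\log s)$ is available precisely when $(1-\nu)_+=O(s^{-1}\log s)$.

We do not determine the exact leading constant for noninteger $\nu>1$, or when $\nu$ tends to $1$ from below as $s$ grows. In those cases (3) gives the order.

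### 2.2 Prediction

Define $R^{\rm pr}(s,\nu)$ as in Definition 1.1, with filters supported on $\{h,\dots,h+m\}$ and an additional supremum over horizons $h\ge0$. The logarithmic improvement does not extend to this setting.

**Proposition 2.1.** *For $\nu>1$ one has $R^{\rm pr}(s,\nu)\le\frac{\nu}{\nu-1}s$. For integer $\nu\ge2$, $R^{\rm pr}(s,\nu)/s\to\frac\nu{\nu-1}$ as $s\to\infty$. For $1<\nu\le2$,*
$$\liminf_{s\to\infty}\frac{R^{\rm pr}(s,\nu)}s\ge\frac{c}{(\nu-1)\log\frac\nu{\nu-1}}.$$

## 3 Weighted energy and extremal frequency sets

### 3.1 A weighted energy inequality

The proof of (2) bounds the amplitudes $c_j$ first and $x_0$ afterwards. Proposition 2.1 shows that any argument of this kind must produce a pole, up to a logarithm, because it treats all times alike. We use instead a comparison that keeps the sharp edge of the window at $t=0$.

**Proposition 3.1.** *Let $\Omega$ be $\nu$-separated at length $N$ with $\nu>1$, and let $q=(1-1/\nu)^{\nu/N}$. Then*
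$$\sum_{t\ge0}q^t|x_t|^2\le\sum_{t=0}^{N-1}|x_t|^2,\qquad x\in\mathcal S_\Omega .$$

### 3.2 Lattices with dislocations

Fix $\nu\ge1$, integers $J\ge2$ and $k\ge1$, and $0<\eta\le1/4$. Put
$$T=J-\eta,\qquad\delta=\nu/T,\qquad\text{and assume } k\delta\le1. \tag{8}$$
In units of $2\pi/N$, our frequency sets are finite pieces of
$$\{j\nu+nT:\ 0\le j<k,\ n\in\mathbb Z\}.$$
They consist of tightly packed blocks, repeated with a period slightly below an integer. For $\nu=1$ and $J=k+1$, the gap between blocks is $2-\eta$. At $\eta=0$ this set would lie on the DFT grid and give $\rho^2=s$. A small $\eta>0$, accumulated over many blocks, raises $\rho^2$ to about $s\log k$.

The effect is governed by a single block. Define
$$\Omega_0=\{2\pi j\delta:0\le j<k\},\qquad\beta=-\log\big(1-K_J(\Omega_0)\big).$$
The set $\Omega_0$ is $J\delta$-separated at length $J$, and $J-1/\delta\ge\eta$. Hence (5) and $K_J\ge1/J$ give
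$$1/J\le\beta\le\log(J/\eta). \tag{9}$$

**Proposition 3.2.** *Assume (8). Let $M,r\ge2$ be integers such that $k(M+r/\eta)\le s$ and*
$$\varepsilon:=3\pi^{-r}J\sqrt{kM\beta e^\beta/\eta}<1.$$
*Then*
$$R(s,\nu)\ge TM\beta e^{-\beta\eta}\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2 .$$

In other words, repeating a block upgrades its constant $K_J(\Omega_0)$ to $-\log(1-K_J(\Omega_0))$, which is large when the block nearly fills the circle.

## A Proof of the upper bounds

All our upper bounds increase with $s$, so we take $|\Omega|=s$ throughout this appendix.

### A.1 Technical tools

**Large sieve.** If the frequencies in (1) are at wrap-around distance at least $2\pi/D$, then [MV74, Mon78]
$$E_n(x)\ge(n-D)\sum_j|c_j|^2. \tag{10}$$

**Exponential weights.** The following fact is classical. Its continuous version is [Erd17, Lemma 12.4].

**Lemma A.1.** *For $0<q<1$ and $x\in\mathcal S_\Omega$, one has $|x_0|^2\le(1-q^s)\sum_{t\ge0}q^t|x_t|^2$, with equality for some $x\ne0$.*

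*Proof.* The functions $\sum_{t\ge0}q^{t/2}x_tz^t$ form the span of the Cauchy kernels $(1-\sqrt q\,e^{i\omega_j}z)^{-1}$. This span is $H^2\ominus BH^2$, where $B$ is the Blaschke product with zeros $\sqrt q\,e^{-i\omega_j}$. On it, evaluation at $0$ is represented by $1-\overline{B(0)}B$, whose squared norm is $1-|B(0)|^2=1-q^s$. ∎

**Lemma A.2.** *If $0<q<1$ and $\sum_{t\ge0}q^t|x_t|^2\le\Gamma E_N(x)$ on $\mathcal S_\Omega$, then for every $A\ge1$,*
$$NK_N(\Omega)\le s\,(1+\Gamma/A)\log(Aq^{-N}).$$

*Proof.* Let $\tilde q=qA^{-1/N}$. Splitting the sum at $t=N$ gives $\sum_{t\ge0}\tilde q^{\,t}|x_t|^2\le(1+\Gamma/A)E_N(x)$. Now use Lemma A.1 and $1-\tilde q^{\,s}\le s\log(1/\tilde q)$. ∎

**Prefilters with bounded delay.** Let $V$ be analytic and zero-free in a neighbourhood of the closed unit disc. Its *delay* is the function
$$d(z)=s-2\operatorname{Re}\frac{zV'(z)}{V(z)},\qquad|z|=1,$$
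which has mean $s$ over the circle.

**Lemma A.3.** *Suppose that $0\le d\le N'<N$.*

*(a) If $w$ is a polynomial of degree less than $s$ and $w/V=\sum_{t\ge0}g_tz^t$, then $\|g\|_2^2\le\frac N{N-N'}E_N(g)$.*

*(b) If also $|p|\le|V|$ on the circle, then*
$$\sqrt{K_N(\Omega)}\le\sqrt{2\log|V(0)|}+\sqrt{\frac s{N-N'}}.$$

*Proof.* For $z=e^{i\theta}$ put $G=w/V$ and $B=z^s\overline V/V$. Then $|B|=1$ and $\partial_\theta B=i\,dB$. The Fourier coefficients $g^-_t$ of $G/B=wz^{-s}/\overline V$ vanish for $t\ge0$. Differentiating $G=B\cdot(G/B)$ and pairing with $G$ gives
$$\sum_tt|g_t|^2=\int d\,|G|^2\frac{d\theta}{2\pi}+\sum_tt|g_t^-|^2\le N'\|g\|_2^2.$$
Thus $\sum_{t\ge N}|g_t|^2\le(N'/N)\|g\|_2^2$, which is (a).

For (b), let $x\in\mathcal S_\Omega$ and write $\sum_{t\ge0}x_tz^t=w/p$ with $\deg w<s$. Put $\Theta=p/V=\sum_t\Theta_tz^t$, so that $|\Theta|\le1$ and $G=\Theta w/p$. The first $N$ coefficients of $G$ are those of $\Theta\sum_{t<N}x_tz^t$. Hence $E_N(g)\le E_N(x)$.

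Let $B_n$ be the Fourier coefficients of $B$. We have $\sum_nn^2|B_n|^2=\int d^2\frac{d\theta}{2\pi}\le sN'$ and $g_{N-1}=\sum_{n\ge N}B_ng^-_{N-1-n}$. Since $\|g^-\|_2=\|g\|_2$, part (a) yields
$$|g_{N-1}|^2\le\frac{sN'}{N^2}\|g\|_2^2\le\frac s{N-N'}E_N(x).$$
Finally,
$$x_{N-1}=\overline{\Theta_0}\,g_{N-1}+\sum_{t<N}[1-\overline{\Theta_0}\Theta]_t\,x_{N-1-t},$$
and $\|1-\overline{\Theta_0}\Theta\|_{H^2}^2\le1-|\Theta_0|^2\le2\log|V(0)|$. The Cauchy–Schwarz inequality gives (b). ∎

**Poisson kernels.** Write $\omega_j=2\pi\lambda_j/D$, so that the $\lambda_j$ are $1$-separated on the circle $\mathbb T_D=\mathbb R/D\mathbb Z$. Let
$$P_y(\xi)=\frac{y}{\pi(\xi^2+y^2)},\qquad P^D_y(\xi)=\sum_{n\in\mathbb Z}P_y(\xi+nD).$$
Both families are convolution semigroups in $y$. With $\varrho=e^{-2\pi y/D}$, define
$$\psi_{y,\lambda}(z)=\varrho^{-1/2}\big(1-\varrho e^{2\pi i\lambda/D}z\big).$$
Then $p=\prod_j\psi_{0,\lambda_j}$ and $\log\psi_{y,\lambda}(0)=\pi y/D$. At $z=e^{-2\pi i\xi/D}$, the quantity
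$$|\psi_{y,\lambda}|^2=\varrho+\varrho^{-1}-2\cos\frac{2\pi(\xi-\lambda)}D$$
increases with $y$, and for $y>0$
$$1-2\operatorname{Re}\frac{z\psi_{y,\lambda}'}{\psi_{y,\lambda}}=D\,P_y^D(\xi-\lambda)\le\coth\frac{\pi y}D. \tag{11}$$

**Lemma A.4.** *The function $\mu_y=\sum_jP_y^D(\cdot-\lambda_j)$ satisfies $\mu_y\le\coth\pi y$. If $D\ge2s$ and $y\le s$, then $\mu_y\le\coth\pi y-\frac y{5\pi s}$.*

*Proof.* Fix $\xi$ and list the periodic lifts of the $\lambda_j$ as $\dots<\xi_{-1}\le\xi<\xi_0<\xi_1<\cdots$. With $\alpha=\min\{\xi_0-\xi,1\}$, separation gives $|\xi_n-\xi|\ge|\alpha+n|$ for all $n$. So $\mu_y(\xi)\le\sum_nP_y(\alpha+n)\le\coth\pi y$.

If $D\ge2s$, then for $n\ge s$ we have $\xi_n-\xi=\xi_{n-s}-\xi+D\ge\alpha+n+s$. The terms $s\le n<2s$ may therefore be dropped from the comparison sum. They total at least $sP_y(2s)\ge y/(5\pi s)$. ∎

### A.2 Proof of Proposition 3.1 and of the bound (5)

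**Step 1°.** Let $b(v)=v/(1-e^{-v})$ and $b(0)=1$. This function is convex, with $0<b'<1$. For a parameter $a\ge0$ put
$$H_a(t)=\frac{\sin^2\pi t}{\pi^2}\Big[\Sigma_a(t)+\frac{b(a)}t\Big],\qquad\Sigma_a(t)=\sum_{n\ge0}e^{-an}\Big(\frac1{(t-n)^2}-\frac a{t-n}\Big).$$
The function $H_a$ is entire, is $O(e^{2\pi|\operatorname{Im}t|})$, and agrees with $e^{-at}\mathbf 1_{t\ge0}$ at the integers. Denote the error on the real line by $e_a(t)=H_a(t)-e^{-at}\mathbf 1_{t\ge0}$.

Expanding $b$ in geometric series, we find
$$\Sigma_a(t)=\int_0^\infty b(a+v)e^{tv}dv\quad(t<0),\qquad\int_{\mathbb R}b(v)e^{tv}dv=\frac{\pi^2}{\sin^2\pi t}\quad(-1<t<0).$$
Shifting the second integral by $a$ gives
$$\frac{\pi^2e^{-at}}{\sin^2\pi t}=\Sigma_a(t)+\int_0^\infty b(a-v)e^{-tv}dv.$$
This holds first for $-1<t<0$, and then, by analytic continuation, for all noninteger $t>-1$. Consequently, for $t\ne0$,
$$e_a(t)=\frac{\sin^2\pi t}{\pi^2}\int_0^\infty\big|b(a-v\operatorname{sign}t)-b(a)\big|\,e^{-|t|v}dv.$$
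Since $b$ is increasing and convex, the integrand increases with $a$. Using also $b'<1$, we obtain
$$0\le e_0(t)\le e_a(t)\le\Big(\frac{\sin\pi t}{\pi t}\Big)^2. \tag{12}$$

**Step 2°.** Take $a=\log\frac\nu{\nu-1}$ and set
$$\Psi(t)=H_a(t)-H_0(t)+H_0(t-\nu).$$
By (12), $\Psi(t)=O(t^{-2})$ and
$$\Psi(t)\ge e^{-at}\mathbf 1_{t\ge0}-\mathbf 1_{0\le t<\nu}. \tag{13}$$
By the Paley–Wiener theorem, $\hat\Psi$ and $\hat H_a$ vanish outside $(-1,1)$. Poisson summation gives
$$\int H_a=\sum_nH_a(n)=\frac1{1-e^{-a}}=\nu.$$
Also $\int[H_0(t-\nu)-H_0(t)]\,dt=-\nu$. Hence $\hat\Psi(0)=0$.

**Step 3°.** Poisson summation gives
$$\sum_{t\in\mathbb Z}\Psi(t/D)e^{i\theta t}=D\sum_{n\in\mathbb Z}\hat\Psi\big(D(n-\theta/2\pi)\big).$$
For $\theta=\omega_j-\omega_l$ with $j\ne l$, the right side vanishes by separation. For $\theta=0$ it vanishes because $D\ge1$ and $\hat\Psi(0)=0$. Therefore $\sum_t\Psi(t/D)|x_t|^2=0$.

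Since $e^{-a/D}=q$ and $\nu D=N$, inequality (13) proves Proposition 3.1. Lemma A.1 then gives $K_N(\Omega)\le1-q^s$, which is (5). ∎

### A.3 Proof of the upper bound in (6)

We use $V=\prod_j\psi_{y,\lambda_j}$. It satisfies $|V|\ge|p|$ on the circle and has delay $D\mu_y$.

**Step 1°.** For any frequency set,
$$NK_N(\Omega)\le18s^2. \tag{14}$$
This follows from $K_N\le1$ if $N<4s$. Otherwise choose $y$ with $\pi y/D=4s/N$. By (11) and $\coth u\le1+1/u$, the delay is at most $s+N/4\le N/2$. Lemma A.3(b) gives $\sqrt{NK_N}\le\sqrt{8s^2}+\sqrt{2s}$, which implies (14).

**Step 2°.** Let $\nu\le1$ and $y=16\,[(1-\nu)s+2+\log s]$. We show that $NK_N\le Csy$. If $y>s$, this follows from (14). If $D<2s$, it follows from $NK_N\le N\le D$.

In the remaining case we have $\coth\pi y\le1+1/s$, and $16>5\pi$. Lemma A.4 thus gives $\mu_y\le\nu-1/s$, so the delay is at most $N-D/s$.

For $x\in\mathcal S_\Omega$, the function $\sum_{t\ge0}\varrho^tx_tz^t$ has the form $w/V$ with $\deg w<s$. By Lemma A.3(a),
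$$\sum_{t\ge0}\varrho^{2t}|x_t|^2\le sE_N(x).$$
Lemma A.2 with $\Gamma=A=s$ now gives $NK_N\le2s(4\pi y+\log s)$. ∎

### A.4 Proof of the upper bound in Theorem 2.2

If $L=\nu/(\nu-1)$, then (5) gives $R(s,\nu)/s\le\frac{L\log L}{L-1}\le1+\log L$. If $L=s$, it suffices by monotonicity to treat $\nu=1$. By (14) and $K_N\le1$, we may assume that $s\ge3$ and $N>s\log s$.

For $j\ge1$ the set $\Omega$ is $(1+j/N)$-separated at length $N+j$. By (5),
$$1-K_{N+j}(\Omega)\ge\Big(\frac j{N+j}\Big)^{s/N}.$$
Let $n=\lceil N/(s\log s)\rceil\le2N/(s\log s)$. Since $E_{l-1}(x)\ge(1-K_l)E_l(x)$ for every $l$,
$$E_{N+n}(x)\le\binom{N+n}n^{s/N}E_N(x)\le\big[e(1+s\log s)\big]^{2/\log s}E_N(x)\le CE_N(x).$$
Proposition 3.1 at length $N+n$ therefore gives $\sum_{t\ge0}q^t|x_t|^2\le CE_N(x)$, where $q^{-N}=1+N/n\le1+s\log s$. Lemma A.2 with $A=\log s$ yields
$$NK_N(\Omega)\le s(\log s+2\log\log s+C).\qquad∎$$

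### A.5 Proof of the upper bound in (7)

Fix $0<\nu<1$. By (14) we may take $s$ large in terms of $\nu$. Since $K_N\le1$, we may also assume that $N>\kappa(\nu)s^2$. Put
$$\epsilon=\sqrt s,\qquad\eta=s^{-1/3},\qquad\tau_0=\nu-2\eta,\qquad\gamma=\coth\pi\epsilon,\qquad I=[-s/2,s/2].$$
Then $\tau_0\ge\nu/2$ and $D\ge4\epsilon$. We shall spread the mass of the frequencies until its density is at most $\nu-\eta$, and bound the cost by comparison with the solid interval $I$.

**Step 1°: a barrier.** For $0<\tau\le1$ let $a_\tau=s/(2\sin\frac{\pi\tau}2)$, and define
$$W(\xi)=\int_{\tau_0}^1\sqrt{(a_\tau^2-\xi^2)_+}\,d\tau,\qquad\text{so that}\qquad\int W=\frac{s^2}4\cot\frac{\pi\tau_0}2.$$
At $z=\xi+iy$ with $y>0$, the Poisson integral of $\sqrt{(a^2-\xi^2)_+}$ is $\operatorname{Im}(\sqrt{z^2-a^2}-z)$. Hence
$$-\partial_y[P_y*W](\xi)=1-\tau_0-\int_{\tau_0}^1\operatorname{Re}\,(1-a_\tau^2/z^2)^{-1/2}\,d\tau.$$
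The branch is the principal one, so the integrand is positive. Moreover,
$$\int_0^1(1-a_\tau^2/z^2)^{-1/2}\,d\tau=1-\frac1{\pi i}\log\frac{z-s/2}{z+s/2}.$$
Indeed, both sides are analytic in the upper half-plane, and at $z=iy$ both equal $\frac2\pi\arctan(2y/s)$, as one sees by substituting $\cos\frac{\pi\tau}2$. The real part of the right side is $1-[P_y*\mathbf 1_I](\xi)$. It follows that
$$-\partial_y[P_y*W]\ge P_y*\mathbf 1_I-\tau_0. \tag{15}$$

Let $I'$ be an interval centred at $0$. For $y\le\epsilon$, the function $P_\epsilon*\mathbf 1_I$ is an average of translates of the symmetric nonincreasing function $P_y*\mathbf 1_I$. Therefore $\int_{I'}P_\epsilon*\mathbf 1_I\le\int_{I'}P_y*\mathbf 1_I$. Put $U=\gamma W/\epsilon$. Integrating (15) over $I'\times(0,\epsilon)$ gives
$$\int_{I'}P_\epsilon*(\gamma\mathbf 1_I+U)\le\int_{I'}U+\gamma\tau_0|I'|. \tag{16}$$

**Step 2°: rearrangement.** For a measurable $F\subseteq\mathbb T_D$, let $F^*$ be the centred interval of length $|F|$. Let $f\ge0$ be integrable on $\mathbb T_D$, and let $Y\ge0$ be symmetric and nonincreasing on $\mathbb R$. Write $f\prec Y$ if $\int_Ff\le\int_{F^*}Y$ for all $F$. We claim that $f\prec Y$ implies
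$$\int_FP_\epsilon^D*f\le\int_{F^*}P_\epsilon*Y+\frac{|F|\,\|f\|_1}D. \tag{17}$$

Cut the circle at a uniformly random point and regard it as an interval of $\mathbb R$. Two points at circular distance $v\le D/2$ remain at that distance with probability at least $1-v/D$. Also,
$$P_\epsilon^D(v)\le P_\epsilon(v)+\frac{\pi\epsilon}{D^2}\le\Big(1-\frac vD\Big)P_\epsilon(v)+\frac1D,$$
because $vP_\epsilon(v)\le1/2\pi$ and $D\ge4\epsilon$. So it suffices to bound $\int_FP_\epsilon*f$ on the line for each cut.

By Riesz's rearrangement inequality [LL01, Theorem 3.7], this integral is at most $\int(P_\epsilon*\mathbf 1_{F^*})f^*$, where $f^*$ is the symmetric decreasing rearrangement of $f$. The function $P_\epsilon*\mathbf 1_{F^*}$ is a positive mixture of indicators of centred intervals. We may therefore replace $f^*$ with $Y$, which proves (17).

**Step 3°: spreading the mass.** Define $u_0=0$ and
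$$u_{n+1}=\big(P_\epsilon^D*(\mu_\epsilon+u_n)-(\nu-\eta)\big)_+ .$$
Since $\mu_\epsilon\le\gamma$ and $\int\mu_\epsilon=s$, we have $\mu_\epsilon\prec\gamma\mathbf 1_I$. Since $\|U\|_1\le C_\nu s^{3/2}$ and $D>\kappa(\nu)s^2$, for large $s$ we have
$$\gamma\tau_0+(s+\|U\|_1)/D\le\nu-\eta .$$
If $u_n\prec U$, then (16) and (17) give
$$\int_F\big[P_\epsilon^D*(\mu_\epsilon+u_n)-(\nu-\eta)\big]\le\int_{F^*}U\qquad\text{for all }F.$$
Applying this to $F\cap\{u_{n+1}>0\}$ shows that $u_{n+1}\prec U$.

The sequence $u_n$ is nondecreasing. It thus converges to a fixed point $u\ge0$ of the iteration, with $\|u\|_1\le\|U\|_1$ and
$$0\le P_\epsilon^D*(\mu_\epsilon+u)-u\le\nu-\eta. \tag{18}$$

**Step 4°: the prefilter.** Set
$$V=\prod_j\psi_{3\epsilon,\lambda_j}\cdot\exp\int_{\mathbb T_D}u(\lambda)\,\big(\log\psi_{2\epsilon,\lambda}-\log\psi_{\epsilon,\lambda}\big)\,d\lambda.$$
This function is analytic and zero-free near the closed disc, and $|V|\ge|p|$ on the circle. By (11) its delay is
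$$D\,P_\epsilon^D*\big[P_\epsilon^D*(\mu_\epsilon+u)-u\big],$$
which lies in $[0,N-\eta D]$ by (18). Furthermore,
$$2N\log V(0)=2\pi\nu\epsilon\,(3s+\|u\|_1)\le6\pi s^{3/2}+\gamma\frac{\pi\nu}2\cot\Big(\frac{\pi\tau_0}2\Big)s^2\le\kappa(\nu)s^2+C_\nu s^{5/3}.$$
Lemma A.3(b) gives
$$\sqrt{NK_N(\Omega)}\le\big(\kappa(\nu)s^2+C_\nu s^{5/3}\big)^{1/2}+s^{2/3},$$
and squaring completes the proof. ∎

## B Proof of the lower bounds

Let $f\ne0$ be a sum of at most $s$ exponentials $e^{2\pi i\xi t}$ whose real frequencies $\xi$ are at least $\nu/T$ apart. For large $N$, the sequence $f(Tt/N)$ has frequencies that are $\nu$-separated at length $N$. Inequality (4) and the convergence of Riemann sums give
$$R(s,\nu)\ge\frac{T\,|f(0)|^2}{\int_0^T|f|^2}. \tag{19}$$
By shifting and reflecting, the same holds at either endpoint of any interval of length $T$.

### B.1 Proof of Proposition 3.2

**Step 1°.** Choose $x\in\mathcal S_{\Omega_0}$ attaining equality in (4), normalized so that
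$$|x_0|^2=1-e^{-\beta},\qquad\sum_{l=1}^{J-1}|x_l|^2=e^{-\beta}.$$
Write $x_l=\sum_{j<k}c_je^{2\pi ij\delta l}$. By (10) and $J-1/\delta\ge\eta$, we have $\sup_l|x_l|\le\sqrt{k/\eta}$.

Apply Lemma A.1 to the frequencies $2\pi j/n$, $0\le j<M$, with $q=e^{-\beta/n}$, and let $n\to\infty$. This yields a $1$-periodic polynomial $g_0\in\operatorname{span}\{e^{2\pi ijt}:0\le j<M\}$ with $g_0(0)=1$ and $\int_0^\infty|g_0|^2e^{-\beta t}dt=1/(M\beta)$. By periodicity,
$$\int_0^1|g_0|^2e^{-\beta t}dt=\frac{|x_0|^2}{M\beta},\qquad\sup|g_0|^2\le M\int_0^1|g_0|^2\le e^\beta. \tag{20}$$

**Step 2°.** Define
$$g(t)=g_0(t)\Big(\frac{\sin(\pi t/\eta)}{\pi t/\eta}\Big)^r,\qquad f(t)=\sum_{l\in\mathbb Z}x_l\,g(t-l).$$
The transform $\hat g$ is supported in an interval of length $M-1+r/\eta$. By Poisson summation,
$$f(t)=\sum_{j<k}\sum_{n\in\mathbb Z}c_j\,\hat g(j\delta+n)\,e^{2\pi i(j\delta+n)t}.$$
So $f$ has at most $k(M+r/\eta)\le s$ frequencies. They are at least $\delta=\nu/T$ apart because $k\delta\le1$.

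**Step 3°.** Let $\tilde f(t)=x_lg(t-l)$ if $|t-l|\le\eta$ for some integer $l$, and $\tilde f(t)=0$ otherwise. Uniformly in $t$,
$$|f-\tilde f|\le\sqrt{k/\eta}\;e^{\beta/2}\,\pi^{-r}\cdot2\sum_{n\ge0}\Big(\frac\eta{\eta+n}\Big)^2\le\frac{\varepsilon}{J\sqrt{M\beta}}.$$
Up to a null set, the window $[0,J-\eta]$ contains the right half of the cell $l=0$, the whole cells $l=1,\dots,J-1$, and no other cell. By (20) and the periodicity of $g_0$,
$$\int_0^T|\tilde f|^2=\int_0^\eta|g|^2+e^{-\beta}\int_{-\eta}^0|g|^2\le e^{\beta\eta}\frac{|x_0|^2}{M\beta}.$$
Since $|x_0|^2\ge1/J$ and $\beta\ge1/J$, we conclude that
$$|f(0)|\ge(1-\varepsilon)|x_0|,\qquad\int_0^T|f|^2\le(1+\varepsilon)^2e^{\beta\eta}\frac{|x_0|^2}{M\beta}.$$
The proposition follows from (19). ∎

### B.2 Proof of sharpness in Theorem 2.1

Let $\nu\ge2$ be an integer and take $J=k\nu+1$, so that (8) holds. Keep $k$ and $\eta$ fixed. Apply Proposition 3.2 with $r=\lceil\sqrt s\,\rceil$ and $M=\lfloor s/k-r/\eta\rfloor$. Then $\varepsilon\to0$ as $s\to\infty$, and
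$$\liminf_{s\to\infty}\frac{R(s,\nu)}s\ge\frac Tk\,\beta e^{-\beta\eta}.$$
As $\eta\to0$, the set $\Omega_0$ tends to $k$ distinct points of the grid $2\pi\mathbb Z/J$, so $K_J(\Omega_0)\to k/J$. The right side thus tends to $\frac Jk\log\frac J{J-k}$. Letting $k\to\infty$ gives $\nu\log\frac\nu{\nu-1}$. ∎

### B.3 Proof of the lower bound in Theorem 2.2

**Lemma B.1.** *Let $J=k+1$ and $\vartheta=J-1/\delta$. If $\vartheta(1+\log k)\le1/2$, then $k\delta<1$ and $e^\beta\ge J/4$.*

*Proof.* Since $0<\vartheta\le1/2$, we have $k<1/\delta$. Let $p(z)=\sum_jp_jz^j$ correspond to $\Omega_0$. The restriction of $\mathcal S_{\Omega_0}$ to $\{0,\dots,k\}$ is the hyperplane $\sum_jp_jx_{k-j}=0$, and $|p_k|=1$. Hence $e^\beta=\sum_j|p_j|^2$.

By the Gaussian binomial formula and the identity $J\delta=1+\vartheta\delta$,
$$|p_j|=\prod_{n=1}^j\frac{\sin\pi(J-n)\delta}{\sin\pi n\delta}=\prod_{n=1}^j\frac{\sin\pi(n-\vartheta)\delta}{\sin\pi n\delta}\ge\prod_{n=1}^j\Big(1-\frac\vartheta n\Big)\ge\frac12.$$
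The first inequality holds because $\sin u/u$ decreases on $(0,\pi)$. There are $J$ coefficients. ∎

Let $\ell=\log L$. Since $R\ge s$, we may assume that $\ell$ exceeds a large absolute constant. Take
$$k=\lfloor L/\ell^5\rfloor,\quad J=k+1,\quad\eta=\ell^{-2},\quad v=s/k\ge\ell^5,\quad M=\lfloor(1-1/\ell)v\rfloor,\quad r=\lfloor v/\ell^3\rfloor .$$
Since $1-1/\nu\le1/L$,
$$\vartheta=J(1-1/\nu)+\eta/\nu\le J/L+\eta\le2\ell^{-2}.$$
Lemma B.1 and (9) therefore give
$$\ell-5\log\ell-\log4\le\beta\le\ell .$$

We have $k(M+r/\eta)\le s$, $TM\ge(1-2/\ell)s$ and $\beta\eta\le1/\ell$. Also $\varepsilon\le3\pi^{-r}L^2\sqrt v$. This is at most $1/\ell$, because $r\ge v^{2/5}-1$ while $\ell\le v^{1/5}$. Proposition 3.2 now yields
$$R(s,\nu)\ge(1-C/\ell)\,s\beta\ge s(\ell-5\log\ell-C).\qquad∎$$

### B.4 Proof of the lower bounds in Theorem 2.3

Let $0<\nu<1$ and $\alpha=\pi\nu/2$. For $|t|\le\nu/2$ put $u=\sin(\pi t)/\sin\alpha$. The Legendre polynomials $\mathcal L_n$ satisfy
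$$\mathcal L_n'(1)=\frac{n(n+1)}2,\qquad\int_{-1}^1(\mathcal L_n')^2=n(n+1),\qquad\int_{-1}^1(1-u^2)(\mathcal L_n')^2=\frac{2n(n+1)}{2n+1}.$$
Define
$$f_1(t)=\mathcal L_s'(u),\qquad f_2(t)=\frac{\cos\pi t}{\cos\alpha}\,\mathcal L_{s-1}'(u).$$
Both are combinations of $e^{2\pi i\xi t}$ with $\xi\in\{-\frac{s-1}2,-\frac{s-3}2,\dots,\frac{s-1}2\}$. They have opposite parities, so they are orthogonal on $[-\nu/2,\nu/2]$. On this interval,
$$dt=\frac{\sin\alpha}{\pi\cos\pi t}\,du,\qquad1\le\frac{\cos\pi t}{\cos\alpha}\le1+\frac{\tan^2\alpha}2(1-u^2).$$
Therefore
$$\int|f_1|^2\le\frac{\tan\alpha}\pi\,s(s+1),\qquad\int|f_2|^2\le\frac{\tan\alpha}\pi\,s(s-1)\Big(1+\frac{\tan^2\alpha}{2s-1}\Big).$$

Apply (19) with $T=\nu$ to $f_1+f_2$, whose value at the endpoint $\nu/2$ is $s^2$. This gives
$$R(s,\nu)\ge\frac{\kappa(\nu)s^2}{1+\tan^2\alpha/(4s)},$$
which completes the proof of (7).

Applying (19) to $f_1$ alone gives $R(s,\nu)\ge\kappa(\nu)s^2/2\ge(1-\nu)s^2/2$, by the concavity of $\kappa$. Also $R(s,\nu)\ge R(s,1)\ge cs(1+\log s)$ for $\nu\le1$, by Theorem 2.2 and $R\ge s$. These two bounds complete the proof of (6). ∎

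### B.5 Proof of Proposition 2.1

The least squared norm of a filter with horizon $h$ is the least constant $K$ such that $|x_{-h}|^2\le KE_N(x)$ on $\mathcal S_\Omega$. By (10) it is at most $s/(N-D)$, which is the upper bound.

For the lower bounds, note that (19) holds for $R^{\rm pr}$ with $f(-\eta/2)$ in place of $f(0)$. Repeat the construction of Section B.1 with
$$g(t-\eta/2)=\frac1M\sum_{j=0}^{M-1}e^{2\pi ijt}\cdot\Big(\frac{\sin(2\pi t/\eta)}{2\pi t/\eta}\Big)^r,\qquad r=\lceil\sqrt s\,\rceil,\quad M=\lfloor s/k-2r/\eta\rfloor .$$
The cells are now $[l-\eta,l]$, and up to a null set only those with $1\le l<J$ meet $[0,T]$. For fixed $k,J,\eta$, the error $f-\tilde f$ is $O(\pi^{-r})$. Hence, as $s\to\infty$,
$$f(-\eta/2)\to x_0,\qquad\int_0^T|f|^2\le\frac{e^{-\beta}+o(1)}M,$$
and so
$$\liminf_{s\to\infty}\frac{R^{\rm pr}(s,\nu)}s\ge\frac Tk\,(e^\beta-1). \tag{21}$$

For integer $\nu\ge2$, take $J=k\nu+1$, let $\eta\to0$, and then let $k\to\infty$. The right side of (21) tends to $\nu/(\nu-1)$.

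For $1<\nu\le2$, put $L=\nu/(\nu-1)$ and $\ell=\log L$. We may assume that $L$ is large, since $R^{\rm pr}\ge s$. Take $J=k+1=\lceil L/(8\ell)\rceil$ and $\eta=1/(8\ell)$. Then $\vartheta\le1/(2\ell)$ and $1+\log k\le\ell$. By Lemma B.1, the right side of (21) is at least $J/4-1\ge cL/\ell$. ∎
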